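# Smooth Gaps in Reinforcement Learning: Learnable, but NP-Hard

Claude

*Autonomous unpublished manuscript*

**Abstract.** In non-stationary bandits, it is enough for the *gaps* between arms to change smoothly. The rewards themselves may be arbitrary, and a polynomial-time algorithm still attains the minimax dynamic regret up to logarithmic factors (Suk, 2024). We determine what becomes of this principle in tabular episodic reinforcement learning with $S$ states and $K$ actions. Rewards and transitions may change arbitrarily between episodes, and only the gaps $V^*-Q^*$ are Hölder functions of time.

We prove that a polynomial-time learner with regret $\mathrm{poly}(S,K)\,T^{1-c}$, for some $c>0$, exists **if and only if $\mathsf{NP}=\mathsf{RP}$**. The hardness holds with two actions and with gaps that never change, and it rules out collecting any constant fraction of the optimal reward. It is purely computational: given unlimited time, the bandit rate is attainable up to a factor $\mathrm{poly}(S,K)\log T$.

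The proof builds an interactive proof system into a small MDP without letting the verifier's secret affect the gaps. It also yields a computational separation between A-learning and Q-learning in stationary problems.

## 1 Introduction

In episodic reinforcement learning (RL), an agent repeatedly acts for $H$ steps in a Markov decision process (MDP). In the non-stationary problem the MDP changes between episodes. The agent is then compared to the optimal policy of each episode, and its total shortfall is the *dynamic regret*.

A basic question is which changes the agent must pay for. For bandits, Suk (2024) gives a clean answer. Suppose each arm's gap to the best arm is a $(\beta,\lambda)$-Hölder function of time. Then the optimal dynamic regret scales as $T^{\frac{\beta+1}{2\beta+1}}$, however erratically the rewards move. Changes that preserve the gaps cost nothing, in regret or in computation.

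The same assumption makes sense in an MDP, where the gap of action $a$ at state $s$ is $V^*(s)-Q^*(s,a)$. It allows baseline outcomes and dynamics to drift, provided the cost of each individual mistake is stable. The gaps determine the optimal policy and form a table with only $SK$ entries. One might therefore hope for an efficient algorithm which tracks this table and ignores all other changes.

We show that no such algorithm exists unless $\mathsf{NP}=\mathsf{RP}$, even if the table is constant. Planning is not the obstacle, since dynamic programming on any one of the MDPs gives a policy optimal for all of them. Information is not the obstacle either, since polynomially many episodes suffice. What is hard is computing how to explore.

### 1.1 Further Discussion on Related Works

**Non-Stationarity Measured by Gaps.** Suk and Kpotufe (2022) define significant shifts through cumulative gaps. Suk (2024) uses them to obtain adaptive rates for Hölder gaps, following work on smooth rewards by Jia et al. (2023). Akhtar (2026) studies Hölder gaps with a continuum of arms. Arbitrary action-independent baselines also appear in semiparametric bandits (Krishnamurthy et al., 2018). In all of these, each round consists of one decision.

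**Changing Transitions.** Standard guarantees in non-stationary RL degrade with the variation of the transitions (Cheung et al., 2020; Wei and Luo, 2021; Jin et al., 2023). With unrestricted transitions, regret is exponential in the horizon (Tian et al., 2021; Wang et al., 2026). In the construction of Tian et al., this happens although all episodes share an optimal policy.

Abbasi-Yadkori et al. (2013) and Liu et al. (2022) prove computational hardness for changing transitions. There, the hard task is finding the best single policy for a *known* collection of MDPs. Constant gaps make that task easy.

**Models of Values and Gaps.** If $Q^*$ depends only on a small observed summary of the state, optimistic Q-learning is efficient (Dong et al., 2019). If $Q^*$ and $V^*$ are both linear in known features, polynomially many samples suffice (Du et al., 2021), and $\sqrt T$ regret is attainable (Liu et al., 2025). Modeling only the gaps is the basis of A-learning for dynamic treatment regimes (Murphy, 2003; Robins, 2004).

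**Computational-Statistical Gaps.** The closest lower bounds are those of Kane et al. (2022) and Liu et al. (2023) for RL with linear optimal values. We follow their plan of simulating the environment without knowing a satisfying assignment. Their states store an entire assignment, and their gaps depend on it, so their MDPs have exponentially many states. Here the whole MDP must have polynomial size. A state can hold only logarithmically many bits, and a different mechanism is needed.

### 1.2 Contributions

1. Our main result (Theorem 1) is that tabular RL with constant gaps is NP-hard under randomized reductions. Under the randomized exponential time hypothesis (rETH), even time $\exp(2^{\sqrt{\log S}})$ is insufficient.
2. We prove a converse (Theorem 2), by reducing regret minimization to sampling from a distribution with efficiently computable weights. Together, the two theorems characterize efficient learnability for every Hölder class (Corollary 3).
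3. We derive the same characterization for online A-learning with a correctly specified tabular model (Corollary 4). This involves no non-stationarity.

| Quantity shared by all episodes | Regret $\mathrm{poly}(S,K)\,T^{1-c}$? | In polynomial time? |
|---|---|---|
| $Q^*$, with i.i.d. episodes (Dong et al., 2019) | Yes | Yes |
| Gaps $V^*-Q^*$ **(this work)** | Yes | **Iff $\mathsf{NP}=\mathsf{RP}$** |
| An optimal policy (Tian et al., 2021) | No | No |

*Table 1: Three successively weaker invariances in tabular RL.*

## 2 Problem Setup

### 2.1 Preliminaries and Notation

An MDP has $K$ actions and $S$ states, divided into $H$ layers. It specifies a law for the initial state in the first layer. For each state and action, it specifies a joint law for a nonnegative reward and a state in the next layer. The episode ends after layer $H$. The total reward from any state onward is at most $1$.

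An oblivious adversary fixes MDPs $M_1,\dots,M_T$ on the same layers. We call this sequence an *environment*. A learner $\pi$ knows the layers, $K$ and $T$. In episode $t$ it acts in $M_t$, observing states and rewards as they occur. It may randomize and use its entire history.

Let $V_t,Q_t$ be the optimal value functions of $M_t$, and let $v_t$ be the mean of $V_t$ at the initial state. The *gap* of action $a$ at state $s$ is
$$\delta_t(s,a)\doteq V_t(s)-Q_t(s,a)\in[0,1].$$
Let $\tau_t=(s_h,a_h)_{h\le H}$ be the trajectory of episode $t$, and let $G_t$ be its total reward. The dynamic regret is
$$R(\pi,T)\doteq\sum_{t=1}^T v_t-\mathbb E\sum_{t=1}^T G_t .$$

For a table $f$ indexed by states and actions, write $f(\tau)\doteq\sum_h f(s_h,a_h)$. Summing the Bellman equation along a trajectory shows that, for every policy,
$$\mathbb E\big[G_t+\delta_t(\tau_t)\big]=v_t. \tag{1}$$

### 2.2 Smooth Non-Stationary MDPs

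For $\beta>0$ and $\lambda\ge0$, a function $F:[0,1]\to\mathbb R$ is *$(\beta,\lambda)$-Hölder* if it has $r=\lfloor\beta\rfloor$ derivatives and $|F^{(r)}(x)-F^{(r)}(x')|\le\lambda|x-x'|^{\beta-r}$ for all $x\ne x'$. When $S=H=1$, the next definition is that of Suk (2024).

**Definition 1 (Hölder Gap Environments).** An environment belongs to $\Sigma(\beta,\lambda)$ if, for each $(s,a)$, some $(\beta,\lambda)$-Hölder function $F$ satisfies $\delta_t(s,a)=F(t/T)$ for all $t$. It has **constant gaps** if $\delta_1=\dots=\delta_T$.

Constant-gap environments belong to every $\Sigma(\beta,\lambda)$.

**Definition 2 (Efficient Learner).** A learner is **efficient** for a class of environments if it runs in time $\mathrm{poly}(S,K,T)$ and, for some $c>0$, has regret at most $\mathrm{poly}(S,K)\,T^{1-c}$ throughout the class.

In statements about running time, rewards lie in $\{0,1\}$ and $\beta,\lambda$ are fixed rationals.

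## 3 Computational Lower Bound

Our lower bound applies to a much weaker goal than sublinear regret. Recall that rETH asserts that, for some $c>0$, no bounded-error randomized algorithm decides $n$-variable 3-SAT in time $2^{cn}$.

**Theorem 1 (Proof in Appendix A).** *Fix $\epsilon\in(0,1)$ and let $K=2$. Suppose a learner, given layers with $S$ states in total, computes a number $T=T(S)\ge1$ and plays $T$ episodes, all within time $\mathsf t(S)$. Suppose its expected total reward is at least $\epsilon T$ in every constant-gap environment with $v_1=\dots=v_T=1$.*

1. *If $\mathsf t$ is a polynomial, then $\mathsf{NP}=\mathsf{RP}$.*
2. *If $\mathsf t(S)\le\exp\big(2^{\sqrt{\log S}}\big)$ for large $S$, then rETH is false.*

**Remark 1.** The hard environments are benign in several respects.

- Each $M_t$ is obtained from one fixed MDP by renaming states.
- One policy is optimal at every state of every episode, so nothing like a significant shift occurs.
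- Every nonzero gap is $\Omega(1/S)$.
- The lower bound persists if the transition kernel of $M_t$ is revealed after episode $t$.

## 4 Dynamic Regret Upper Bound

We next show that computation is the only obstacle. The algorithm runs exponential weights over a finite class $\mathcal F$ of hypotheses. A hypothesis $f$ is a sequence of tables $f_1,\dots,f_T$ with entries in $[0,1]$, such that $\min_a f_t(s,a)=0$ at every state.

> **Algorithm 1: Exponential Weights over Gap Tables**
>
> **Input:** class $\mathcal F$, integer $J\ge1$. Set $\eta=1/(4JH)$.
>
> For $t=1,\dots,T$:
>
> 1. Draw $f^1,\dots,f^J$ independently from $w_t(f)\propto\exp\big(\eta\sum_{t'<t}\hat v_{t'}(f)\big)$.
> 2. At each visited state $s$, play an action with $f^1_t(s,a)=0$. Observe $\tau_t$ and $G_t$.
> 3. For $f\in\mathcal F$, consider the matrix with rows $(1,f_t),(1,f^1_t),\dots,(1,f^J_t)$, indexed by $0,\dots,J$. Let $P=P(f)$ be the orthogonal projector onto its column space. Define
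> $$\hat v_t(f)\doteq 2P_{00}+J\,P_{01}\big(G_t+f_t(\tau_t)\big).$$

The score combines (1), which is the estimating equation of A-learning (Robins, 2004), with least-squares weighting of the kind used in linear bandits (Dani et al., 2007). It is built from finitely many draws, so it can be evaluated at any given $f$ in polynomial time. Only Step 1 is expensive.

**Theorem 2 (Proof in Appendix B).** *For all $\beta>0$ and $\lambda\ge0$, there are choices of $\mathcal F$ and $J$ for which Algorithm 1 satisfies, on $\Sigma(\beta,\lambda)$,*
$$R(\pi,T)\le C_\beta\,HSK\log(2T)\Big(\sqrt T+\lambda^{\frac1{2\beta+1}}\,T^{\frac{\beta+1}{2\beta+1}}\Big),$$
*where $C_\beta$ depends only on $\beta$. If $\mathsf{NP}=\mathsf{RP}$, this guarantee is attainable in time $\mathrm{poly}(S,K,T)$.*

The exponents of $T$ and $\lambda$ match the bandit lower bound of Suk (2024, Theorem 1). The algorithm uses knowledge of $\beta,\lambda$, and we have not optimized the factor $HSK$.

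An efficient learner has regret at most $T/2$ for some $T=\mathrm{poly}(S)$ when $K=2$. It thus meets the hypothesis of Theorem 1 with $\epsilon=1/2$, and we obtain the following.

**Corollary 3.** *For all rational $\beta>0$ and $\lambda\ge0$, the class $\Sigma(\beta,\lambda)$ has an efficient learner if and only if $\mathsf{NP}=\mathsf{RP}$.*

## 5 More Details About the Hard Environments

Let $\varphi$ be a 3-CNF formula with a satisfying assignment $b$. We want an MDP which repeatedly tests whether the learner can satisfy $\varphi$. Only a learner who survives every test should see anything that depends on $b$.

**The Main Idea.** A standard test asks for a variable's value twice, with the first answer recorded secretly, and punishes disagreement. This normally makes the gap of the second answer depend on the secret. Constant gaps do not allow that dependence.

We instead charge each answer separately for disagreeing with $b$.

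- If the two answers differ, then *exactly one is wrong, whatever $b$ is*. The total charge is known, and we collect it immediately by ejecting the learner with probability $1/2$.
- If they agree, then both are right or both are wrong. Charging now would reveal information about $b$. We therefore record a *claim*, to be settled at the end of the episode.

Claims accumulate, and a small state cannot store them all. We compress them with the sum-check protocol (Lund et al., 1992), in the manner of Goldwasser et al. (2015). We will need its *exact* optimal cheating probability, so that ejection can be made worth exactly as much as holding a false claim.

The other ingredients are the clause-versus-variable test (Fortnow et al., 1994), reservoir sampling (Vitter, 1985), and random renaming of states (Tian et al., 2021).

**Parameters.** Let $\varphi$ have $N$ clauses and $n\le3N$ variables. Let $L\ge2$ be the number of tests. Let $m\ge2$ be the least integer with $m^m\ge n$, and put $D=2(m-1)$. Let $q$ be the least prime with $q\ge2m^2L^2$. Write $\mathbb F=\mathbb F_q$ and $I=\{0,\dots,m-1\}\subset\mathbb F$. Define
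$$\omega_\ell\doteq\Big[\Big(1-\frac1q\Big)\Big(1-\frac Dq\Big)^m\Big]^{L+1-\ell},\qquad \ell=1,\dots,L+1.$$
Since $(1+mD)/q\le1/L^2$, we have
$$1-1/L\le\omega_\ell\le1. \tag{2}$$

**Claims.** Identify the variables with distinct points of $I^m$. View $b$ as a function $I^m\to\{0,1\}$, equal to zero at unused points. Let $(e_c)_{c\in I}$ be the Lagrange basis polynomials for $I$, and set
$$\mathrm{eq}(x,u)\doteq\prod_{j=1}^m\sum_{c\in I}e_c(x_j)e_c(u_j),\qquad \tilde b(x)\doteq\sum_{u\in I^m}\mathrm{eq}(x,u)\,b(u).$$
Both have degree at most $m-1$ in each coordinate, and $\tilde b=b$ on $I^m$.

A *claim* is a triple $\alpha=(c,x,y)\in\mathbb F\times\mathbb F^m\times\mathbb F$, with truth value
$$\chi(\alpha)\doteq\mathbf 1\{c\,\tilde b(x)=y\}.$$
The claim $\top\doteq(0,0,0)$ is always true. For a variable $i$, the claim $(1,i,w)$ says that $b(i)=w$.

**The MDP $M^b$.** A state is a pair $(p,g)$. The *register* $g=(i,z)$ holds a variable and a bit. The *public part* $p$ holds the data described below, or the symbol $\mathsf{out}$. Each layer contains all combinations of its public parts with all registers. States with $p=\mathsf{out}$ lead only to such states and pay nothing. For now, the action set may depend on $p$.

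An episode starts with the claim $\top$ and an arbitrary register, and then runs $L$ phases. Phase $\ell$ begins with a public claim $\alpha$ and has three stages.

1. **Commit.** For $j=1,\dots,N$, the learner chooses an assignment $a$ to the variables of clause $j$ which satisfies that clause. With probability $1/j$, the register is overwritten by $(i,a(i))$, where $i$ is the variable in a uniformly random one of the clause's three positions. The public part remains $\alpha$.

2. **Challenge.** On entering this stage, the register's variable $i$ is copied to the public part. The learner chooses a bit $w$, which is compared with the register's bit $z$.
   - If $w=z$, proceed with the pair of claims $\big(\alpha,(1,i,w)\big)$.
   - If $w\ne z$, toss a fair coin. On heads, proceed with $(\alpha,\top)$. On tails, *eject* the learner: pay a $\mathrm{Bernoulli}(1-\omega_\ell)$ reward and move to $\mathsf{out}$.

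   Here $i$ always means the public copy, so the rule is also defined at unreachable states.

3. **Merge.** Let the pair be $(c_1,x_1,y_1),(c_2,x_2,y_2)$. On entering this stage, draw independent uniform $\gamma_1,\gamma_2\in\mathbb F$, and put
$$\Gamma(u)\doteq\gamma_1c_1\,\mathrm{eq}(x_1,u)+\gamma_2c_2\,\mathrm{eq}(x_2,u),\qquad y\doteq\gamma_1y_1+\gamma_2y_2 .$$
In each round $j=1,\dots,m$, the learner chooses $\psi\in\mathbb F[X]$ of degree at most $D$ with $\sum_{c\in I}\psi(c)=y$. Then a uniform $\xi_j\in\mathbb F$ is drawn, and $y$ is replaced by $\psi(\xi_j)$. The pair, $\gamma_1,\gamma_2$, the $\xi_j$ drawn so far and the current $y$ are public. The next phase begins with the claim $(\Gamma(\xi),\xi,y)$, where $\xi=(\xi_1,\dots,\xi_m)$.

The register changes only in the commit stage. After phase $L$, a last layer pays $\chi(\alpha)$ for the final claim $\alpha$. **This last reward is the only part of $M^b$ that depends on $b$.**

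**The Environment.** Identify the registers with $\mathbb Z_{2n}$. In each episode, the adversary draws an independent uniform shift $\sigma_h\in\mathbb Z_{2n}$ for every layer $h$. It renames each state $(p,g)$ of that layer as $(p,g+\sigma_h)$. All shifts are drawn before play begins.

## 6 Achievability of Efficient Learning in Stationary Problems

The same phenomenon occurs without an adversary. In a *sequential treatment problem*, every episode follows the same law. At each of $H$ stages, the learner observes a covariate and chooses one of $K$ treatments. The laws of covariates and rewards may depend on the whole history of the episode. Rewards are nonnegative and total at most $1$. Let $S$ count the pairs consisting of a stage and a covariate value.

Optimal values and gaps are now functions of the history. Q-learning models the optimal $Q$-function, while A-learning models only the gaps. Call either function *tabular* if it depends on the history only through the stage and the current covariate. A tabular $Q$-function permits efficient learning (Dong et al., 2019).

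**Corollary 4 (Proof in Appendix C).** *For sequential treatment problems with tabular gaps, regret $O(HSK\sqrt T\log(2T))$ is attainable. An efficient learner exists if and only if $\mathsf{NP}=\mathsf{RP}$.*

Thus, when the learner must do its own exploration, the weaker assumption of A-learning preserves polynomial sample complexity. It does not preserve polynomial time, unless $\mathsf{NP}=\mathsf{RP}$.

**Remark 2.** We do not determine the exact running time required. For constant gaps, direct enumeration implements Algorithm 1 in time $(2T)^{O(SK)}$. Whether $\exp(S^{\Omega(1)})$ time is necessary remains open.

## Appendix A. Proof of Computational Lower Bound (Theorem 1)

**Overview of Argument.** If $b$ satisfies $\varphi$, we show that the gaps of $M^b$ ignore the register. Renaming states then produces a constant-gap environment, in which a successful learner must sometimes survive all phases. If $\varphi$ is far from satisfiable, survival is extremely unlikely for every learner. We can simulate play up to the first survival without knowing $b$, and so distinguish the two cases. The cited results we use are stated in Appendix D.

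**Computing the Gaps.** Regard the last layer as the beginning of phase $L+1$.

**Lemma 5.** *Suppose $b$ satisfies $\varphi$. The gaps at a state $(p,g)$ of $M^b$ do not depend on $g$. A state that begins phase $\ell$ with claim $\alpha$ has optimal value*
$$1-\omega_\ell+\omega_\ell\,\chi(\alpha). \tag{3}$$
*In particular, the initial state has value $1$.*

*Proof.* At $\mathsf{out}$ states, all values and gaps vanish. In the last layer, gaps vanish and (3) holds because $\omega_{L+1}=1$. Assume (3) for $\ell+1$. We work backward through phase $\ell$.

*Merge stage.* After $j$ rounds, call the state *correct* if
$$\sum_{u\in I^{m-j}}\Gamma(\xi_{1:j},u)\,\tilde b(\xi_{1:j},u)=y. \tag{4}$$
We show by downward induction on $j$ that correct states have value $1$, and that all other states have value $1-\omega_{\ell+1}(1-D/q)^{m-j}$. For $j=m$, this is (3) for the next phase.

For $j<m$, define
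$$\psi^*(X)\doteq\sum_{u\in I^{m-j-1}}\Gamma(\xi_{1:j},X,u)\,\tilde b(\xi_{1:j},X,u).$$
This polynomial has degree at most $D$, and its sum over $I$ is the left side of (4). After action $\psi$, the next state is correct exactly when $\psi(\xi_{j+1})=\psi^*(\xi_{j+1})$. An optimal action maximizes the probability of this event.

If the current state is correct, then $\psi^*$ is a legal action, and the maximum is $1$.

Otherwise, $\psi-\psi^*$ ranges over all polynomials of degree at most $D$ with a prescribed nonzero sum over $I$. Each has at most $D$ roots. The polynomial $\prod_{c=1}^D(X-c)$ has exactly $D$ roots. It vanishes on $I\setminus\{0\}$ but not at $0$, so a multiple of it has the prescribed sum. The maximum is therefore exactly $D/q$.

This completes the induction on $j$. None of these action values involves the register.

At $j=0$, the difference between the two sides of (4) is
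$$\gamma_1\big(c_1\tilde b(x_1)-y_1\big)+\gamma_2\big(c_2\tilde b(x_2)-y_2\big).$$
It is zero if both claims are true, and uniform on $\mathbb F$ otherwise. Hence proceeding to the merge stage with the pair $(\alpha_1,\alpha_2)$ has expected value
$$1-\omega_\ell+\omega_\ell\,\chi(\alpha_1)\chi(\alpha_2). \tag{5}$$

*Challenge stage.* Write $\omega=\omega_\ell$, $\chi=\chi(\alpha)$ and $\mathrm{err}(i,z)=\mathbf 1\{z\ne b(i)\}$. We claim that answering $w$ has value
$$1-\omega+\frac{\omega\chi}{2}\Big(2-\mathrm{err}(i,z)-\mathrm{err}(i,w)\Big). \tag{6}$$
If $w=z$, this is (5). If $w\ne z$, the value is
$$\tfrac12(1-\omega+\omega\chi)+\tfrac12(1-\omega),$$
which equals (6) because exactly one of the two errors is $1$. So the gap of $w$ is $\frac{\omega\chi}2\,\mathrm{err}(i,w)$. It depends only on the action and the public part.

*Commit stage.* We show that the value after $j$ commit steps, with register $g$, is
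$$U_j(g)\doteq1-\omega+\frac{\omega\chi}2\Big(2-\frac jN\,\mathrm{err}(g)\Big).$$
For $j=N$, this follows by maximizing (6) over $w$.

For an action $a$ at step $j$, let $\mathrm{err}(a)$ be the fraction of the clause's three positions at which $a$ disagrees with $b$. The next register has expected error $(1-\frac1j)\,\mathrm{err}(g)+\frac1j\,\mathrm{err}(a)$. Thus the value of $a$ is
$$U_{j-1}(g)-\frac{\omega\chi}{2N}\,\mathrm{err}(a).$$
Since $b$ satisfies clause $j$, some legal action has $\mathrm{err}(a)=0$. The state therefore has value $U_{j-1}(g)$, and the gap of $a$ is $\frac{\omega\chi}{2N}\,\mathrm{err}(a)$. This does not depend on $g$.

Finally, $U_0$ equals (3). ∎

**Reducing to Two Actions.** Each state has at most $q^D$ legal actions. Replace each decision by $\lceil D\log_2q\rceil$ binary decisions. The bits entered so far are stored in the public part, while the register stays fixed. The completed string is mapped onto the legal actions by a surjection depending only on $p$.

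Write $\delta(p,a)$ for the gaps in Lemma 5. A partially entered string has value $V(p,g)-\min_a\delta(p,a)$, where $a$ ranges over its completions. Gaps are differences of such values, so they still do not depend on $g$. From now on, $M^b$ denotes this two-action MDP.

The proof of Lemma 5, together with (2), also shows that the gaps at each original state are integer multiples of a number at least $\min\{\frac1{12N},\frac1{2q}\}$. Differences of gaps inherit this property. Since $S\ge\max\{N,q\}$, all nonzero gaps are $\Omega(1/S)$.

**Counting States.** The horizon is $H=O(L(N+m)\,m\log q)$. Within a layer, a state consists of $O(m)$ field elements and $O(m\log q)$ further bits. Hence $S\le Hq^{O(m)}$. Moreover, $m=O(\log N/\log\log N)$, and $q\le4m^2L^2$ by Bertrand's postulate. We will use two choices of $L$:
$$L=\lceil\log^2N\rceil\ \Longrightarrow\ S=N^{O(1)},\qquad\quad L=N\ \Longrightarrow\ \log S=O\Big(\frac{\log^2N}{\log\log N}\Big). \tag{7}$$

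**Renaming States.** Renaming changes only the register. By Lemma 5, if $b$ satisfies $\varphi$, *every* choice of shifts gives a constant-gap environment with all $v_t=1$.

Now let the shifts be random. The shift $\sigma_h$ is independent of the underlying state in layer $h$ and of everything preceding it. Its only effect is on the label $g+\sigma_h$ shown in that layer. The interaction thus has the same law as one in which the learner sees the public part and an independent uniform label. We may treat these labels as part of the learner's own randomness.

**Bounding the Probability of Survival.** Say an episode *survives* if it reaches the last layer without ejection. Play before the last layer does not involve $b$, so it is defined even if $\varphi$ is unsatisfiable.

**Lemma 6.** *Suppose every assignment violates at least $\varepsilon_0N$ clauses of $\varphi$. For any learner, and conditionally on all earlier episodes, an episode survives with probability at most $e^{-\varepsilon_0L/6}$.*

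*Proof.* Condition on the history up to the start of a phase, and on all of the learner's randomness, including the labels. The commit stage reveals nothing about the coins that update the register. So the learner's answers $a_1,\dots,a_N$ are now fixed. Its reply to the challenge is a fixed function $w(i)$ of the revealed variable.

Step $j$ is the last to overwrite the register with probability
$$\frac1j\prod_{j'=j+1}^N\Big(1-\frac1{j'}\Big)=\frac1N.$$
The register therefore ends as $(i,a_j(i))$ for a uniformly random clause $j$ and a uniformly random position in it.

The assignment $w(\cdot)$ violates at least $\varepsilon_0N$ clauses. Since $a_j$ satisfies clause $j$, each violated clause has a position where $a_j$ and $w$ disagree. The reply thus differs from the stored bit with probability at least $\varepsilon_0/3$, and ejection has probability at least $\varepsilon_0/6$. Applying this to each of the $L$ phases proves the lemma. ∎

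**Deciding Satisfiability.** Given a 3-SAT instance, apply Fact 7 to obtain $\varphi$. By duplicating the list of clauses, we may assume that $N$ is at least the size of the instance and exceeds any required constant.

Run the learner for $T(S)$ episodes, drawing the shifts, transitions and ejection rewards as specified in Section 5. **Accept as soon as an episode survives**, before its last reward is due. Reject if no episode survives, or if the learner exceeds its time bound.

This simulation never uses $b$, and it takes time $\mathrm{poly}(S,\mathsf t(S))$. All its probabilities are rationals of length $\mathrm{poly}(S)$, so fair coins simulate them with total error $o(1)$.

Suppose $b$ satisfies $\varphi$. Up to the first survival, the simulation has the law of play in the renamed copies of $M^b$. Averaging the learner's guarantee over the shifts, its expected total reward there is at least $\epsilon T$. By (2), ejection rewards contribute at most $T/L$ in expectation. All other reward requires survival. Hence
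$$\epsilon T\le T\cdot\mathbb P(\text{some episode survives})+T/L,$$
and we accept with probability at least $\epsilon-1/L-o(1)$.

Suppose instead that $\varphi$ is unsatisfiable. Since $T\le\mathsf t(S)$, Lemma 6 shows that we accept with probability at most
$$\mathsf t(S)\,e^{-\varepsilon_0L/6}+o(1). \tag{8}$$

For part 1, take $L=\lceil\log^2N\rceil$. By (7), $\mathsf t(S)=N^{O(1)}$, so (8) tends to zero. Repeating the simulation $O(1/\epsilon)$ times decides 3-SAT with bounded error in polynomial time. Fact 8 gives $\mathsf{NP}=\mathsf{RP}$.

For part 2, take $L=N$. By (7), $\sqrt{\log S}=o(\log N)$, so $\mathsf t(S)\le\exp(N^{o(1)})$. Again (8) tends to zero, and we decide the instance in time $\exp(N^{o(1)})$. Since $N$ is polynomial in the size of the instance, this contradicts rETH.

Finally, the simulator knows each episode's transition kernel, and Lemma 6 only needs the current shifts to be hidden. The proof therefore also applies when kernels are revealed after each episode. ∎

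## Appendix B. Proof of Dynamic Regret Upper Bound (Theorem 2)

**Overview of Argument.** A hypothesis close to the true gaps has expected score at least about $v_t$. A hypothesis drawn from $w_t$ has expected score at most about the learner's reward. Exponential weights bounds the difference between the two.

**Preliminaries.** Put $d=SK$. Suppose some $f^\circ\in\mathcal F$ satisfies $|f^\circ_t(s,a)-\delta_t(s,a)|\le\varepsilon$ for all $t,s,a$. Fix an episode $t$ and condition on earlier episodes.

The projector $P$ is symmetric and idempotent, and it fixes the all-ones vector. Hence $\sum_jP_{0j}=1$ and $\sum_jP_{0j}^2=P_{00}$. For any fixed $f$, symmetry among the $J$ draws gives
$$J\,\mathbb EP_{01}=1-\mathbb EP_{00},\qquad J^2\,\mathbb EP_{01}^2\le J\,\mathbb EP_{00}. \tag{9}$$

**Score of an Accurate Hypothesis.** By (1), given the draws, the mean of $G_t+f^\circ_t(\tau_t)$ is within $H\varepsilon$ of $v_t$. Let $\mu=\mathbb EP_{00}(f^\circ)$. By (9) and Cauchy–Schwarz,
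$$\mathbb E\,\hat v_t(f^\circ)\ge2\mu+(1-\mu)v_t-H\varepsilon\sqrt{J\mu}\ge v_t-JH^2\varepsilon^2. \tag{10}$$
The last step uses $v_t\le1$ and $H\varepsilon\sqrt{J\mu}\le\mu+JH^2\varepsilon^2$.

**Score of a Random Hypothesis.** Draw $f^0\sim w_t$ independently, and take $P=P(f^0)$. The $J+1$ rows are exchangeable, and $P$ has trace at most $d+1$. Thus $\mathbb EP_{00}\le2d/J$.

Let $Y_j=G_t+f^j_t(\tau_t)$ for $j=0,\dots,J$. Each $Y_j$ is the same affine function of $f^j_t$, so $PY=Y$. Also $Y_1=G_t$, because the learner only plays actions at which $f^1_t$ vanishes.

Given $(f^1,\tau_t,G_t)$, the $J$ hypotheses $f^0,f^2,\dots,f^J$ are i.i.d. Therefore
$$\mathbb E[JP_{01}Y_0]=\mathbb E\sum_{j\ne1}P_{1j}Y_j=\mathbb E\big[(1-P_{11})G_t\big]\le\mathbb EG_t .$$
Using also $|Y_0|\le2H$ and (9), we obtain
$$\mathbb E\,\hat v_t(f^0)\le\mathbb EG_t+\frac{4d}J,\qquad \mathbb E\,\hat v_t(f^0)^2\le8+8H^2J^2\,\mathbb EP_{01}^2\le24H^2d. \tag{11}$$

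**Summing over Episodes.** Every score satisfies $|\hat v_t(f)|\le2+2JH\le1/\eta$. Applying $e^x\le1+x+x^2$, valid for $|x|\le1$, to the total weight gives the usual inequality
$$\sum_t\hat v_t(f^\circ)-\sum_t\sum_fw_t(f)\hat v_t(f)\le\frac{\log|\mathcal F|}\eta+\eta\sum_t\sum_fw_t(f)\hat v_t(f)^2 .$$
Taking expectations and using (10) and (11),
$$R(\pi,T)\le4JH\log|\mathcal F|+\frac{10HdT}J+JH^2\varepsilon^2T. \tag{12}$$

**Choosing the Hypothesis Class.** Let $r=\lfloor\beta\rfloor$ and $k=\max\{1,\lceil(\lambda^2T)^{1/(2\beta+1)}\rceil\}$. If $k>T$, the claimed bound exceeds $T$ and there is nothing to prove. Otherwise, divide the episodes into $k$ blocks according to which interval $(\frac{i-1}k,\frac ik]$ contains $t/T$.

By Taylor's theorem, on each block each gap function is within $\lambda k^{-\beta}\le\sqrt{k/T}\le1$ of a polynomial in $t$ of degree at most $r$. At the episodes of the block, this polynomial takes values in $[-1,2]$.

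Encode the polynomial by its values at the first $r+1$ episodes of the block, or at all of them if there are fewer. Round these values to multiples of $1/((r+1)T^{r+1})$, and decode by Lagrange interpolation. Each Lagrange basis polynomial is at most $T^r$ in absolute value on the block. Rounding thus changes the decoded values by at most $1/T$.

A hypothesis is specified by one such code for each block, state and action. We clip the decoded tables to $[0,1]$ and subtract the minimum at each state, which at most doubles the error. Hence
$$\varepsilon\le4\sqrt{k/T},\qquad\log|\mathcal F|=O_\beta\big(dk\log(2T)\big).$$
Take $J=\lceil\sqrt{T/k}\rceil$. Since $H\le d$, the right side of (12) is $O_\beta(Hd\log(2T)\sqrt{kT})$. This is the stated bound.

**Implementation when $\mathsf{NP}=\mathsf{RP}$.** Store all past draws, trajectories and rewards. Given the code of $f$, each past score $\hat v_{t'}(f)$ can be computed exactly in polynomial time by rational linear algebra.

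The unnormalized weights lie in $[e^{-T},e^T]$. Put $\rho=1/(10JT^2)$. After a common rescaling, we can approximate each weight within a factor $1\pm\rho$ by a positive integer $W(f)$ of polynomial length, computed in polynomial time.

The set $\{(f,i):1\le i\le W(f)\}$ is recognized by a polynomial-size circuit. Sampling from it by Fact 9, and keeping $f$, gives a draw within total variation $O(\rho)$ of $w_t$. If $\mathsf{NP}=\mathsf{RP}$, the oracle calls can be answered in randomized polynomial time with exponentially small error.

There are $JT$ draws in all. The implementation can thus be coupled with Algorithm 1 except with probability $O(1/T)$, which adds $O(1)$ to the regret. ∎

## Appendix C. Proof of the Result about Stationary Problems (Corollary 4)

Identity (1) holds in a sequential treatment problem, with histories as states. Appendix B uses no other property of the dynamics. Applying it with $\lambda=0$ gives the regret bound, and an efficient learner if $\mathsf{NP}=\mathsf{RP}$.

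For the converse, use the two-action MDP $M^b$ with the public part as the covariate, and do not show the register. By Lemma 5, a policy choosing actions with $\delta(p,a)=0$ uses only the covariate and is optimal from every state of $M^b$.

The optimal value of a history is therefore the conditional mean of $V(p,g)$ given that history. Likewise, the optimal value of treatment $a$ is the conditional mean of $Q((p,g),a)$. Their difference is $\delta(p,a)$, so the gaps are tabular. Lemma 6 and the reduction of Appendix A now apply unchanged. ∎

## Appendix D. Auxiliary Results

**Fact 7 (PCP Theorem; Arora et al., 1998).** *There are a constant $\varepsilon_0>0$ and a polynomial-time map from 3-CNF formulas to 3-CNF formulas with the following properties. Satisfiable formulas map to satisfiable formulas. Unsatisfiable formulas map to formulas in which every assignment violates at least an $\varepsilon_0$ fraction of the clauses.*

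**Fact 8 (Ko, 1982).** *If $\mathsf{NP}\subseteq\mathsf{BPP}$, then $\mathsf{NP}=\mathsf{RP}$.*

**Fact 9 (Jerrum et al., 1986; Bellare et al., 2000).** *Given a satisfiable Boolean circuit and $\rho>0$, a randomized algorithm with an $\mathsf{NP}$ oracle can sample within total variation $\rho$ of the uniform distribution on the circuit's accepted inputs. It runs in time polynomial in the circuit size and $1/\rho$.*
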